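# From infinite to finite populations in the uniform distribution BGA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform distribution Breeder Genetic Algorithm samples its offspring from the convex hull of the selected points. Mühlenbein, Bendisch and Voigt computed the mean and variance of its fitness for an infinite population. We treat finite populations. Let the fitness be a fixed power of any norm on $\mathbb R^n$, start in the unit ball of that norm, and fix the selection ratio $\rho$ and a relative error. With $(Cn)^{n/2}$ individuals, both formulas (in terms of the current fitness level) and the rate per generation hold up to this error, with high probability, for doubly exponentially many generations. With at most $(cn)^{n/2}$ individuals the hull collapses faster than predicted, for every norm. A population of the same order is necessary and sufficient to avoid premature convergence on a suitably shifted sphere function. On the original domain, where the optimum is a corner, the formulas last for $(1+o(1))\ln N/\ln(1/\rho)$ generations as the population size $N$ grows with $n$ fixed.

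## 1 Introduction

The theory of the Breeder Genetic Algorithm (BGA) predicts the progress of a population by

$$R(t)=b(t)\cdot I\cdot\sigma(t). \tag{1}$$

The gain $R$ in mean fitness is the product of heritability, selection intensity and the standard deviation of the fitness. Mühlenbein, Bendisch and Voigt [13] determined these quantities for the uniform distribution BGA (UDBGA), which keeps the best fraction $\rho$ of the points and samples uniformly from their convex hull. They minimize $f_{n,k}(x)=\sum x_i^k$ on $S_{n,k}=\{x\ge 0: f_{n,k}(x)\le 1\}$. Their main theorem gives the mean and variance in generation $t$ as

$$E^*(d)=\frac{n}{n+k}\,d^k,\qquad V^*(d)=\frac{nk^2}{(n+k)^2(n+2k)}\,d^{2k}, \tag{2}$$

with $d=\rho^{(t-1)/n}$. The derivation identifies the hull with a whole sublevel set. The hull of finitely many points is smaller, and what it misses is never visited again. The required population size $N$ is left open in [13].

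We prove a finite population version of (2) for level sets of any convex shape with the optimum in the interior. For norms, with $k$, $\rho$ and the accuracy fixed, it needs $N^{2/n}=O(n)$, and we show that this order cannot be lowered for any norm. We also determine how long (2) holds on $S_{n,k}$ itself.

Earlier convergence results assume an infinite population [17] or exact samples from a sublevel set [16]. Finite populations have been analyzed for convex search, with applications to discrete spaces [12], and for one generation of truncation selection in a ball [11]. Much is known about a *single* random hull [3, 10, 15]. To capture most of the volume one needs $n^{(1/2+o(1))n}$ points in the ball [4], which is the worst case [9], but only $C^n$ points in the cube [7]. These volume estimates do not control the losses that accumulate under iteration. We show that selection can repair the losses, and that in the long run the cube is as demanding as the ball.

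## 2 The uniform distribution BGA with a finite population

Let $n\ge2$. We write $|A|$ for volume, $\|x\|$ for the Euclidean norm, $B$ for the unit ball and $\omega_n=|B|$. A convex body $K\ni 0$ has support function $h_K$, polar $K^\circ=\{h_K\le 1\}$ and gauge $\|x\|_K=\inf\{s>0:x\in sK\}$. If $0$ is an interior point, its asymmetry is

$$\alpha=\big(|K|/|K\cap(-K)|\big)^{1/n}.$$

For a norm, $\alpha=1$. From here on, $c$ and $C$ denote positive absolute constants.

A fitness function $f$ is *admissible* if it is continuous, its sublevel sets are convex, and each set $\{f=y\}$ has volume zero. Fix integers $n+1\le\mu<N$, and put $\rho=\mu/N$ and $\ell=\ln(1/\rho)$.

**UDBGA**

- **STEP0:** Start with $t=1$ and a convex body $P_1$.
- **STEP1:** Draw generation $t$, consisting of $N$ independent uniform points of $P_t$.
- **STEP2:** Let $P_{t+1}$ be the convex hull of the $\mu$ points with the smallest values of $f$.
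- **STEP3:** Increase $t$ by one and return to STEP1.

Let $E_t$ and $V_t$ be the mean and variance of $f$ under the uniform distribution on $P_t$. Let $y_t$ be the $(\mu+1)$st smallest fitness in generation $t$, and put

$$A_t=\{x\in P_t:f(x)\le y_t\},\qquad U_t=|A_t|/|P_t|.$$

Thus $P_{t+1}\subset A_t\subset P_t$.

We use four classical facts about convex bodies $L,P\subset\mathbb R^n$; see [2].

- **(G1)** Blaschke–Santaló: $|L||L^\circ|\le\omega_n^2$ if $L=-L$.
- **(G2)** Bourgain–Milman: $|L||L^\circ|\ge c^n\omega_n^2$ if $0$ is interior to $L$, in every dimension.
- **(G3)** Rogers–Shephard: $|P-P|\le4^n|P|$.
- **(G4)** Milman: every $L=-L$ has an invertible linear image such that this image and its polar are each covered by $C^n$ translates of $B$.

The first two lemmas are standard. The conditioning in Lemma 1 is also used in [11].

**Lemma 1:** *Let $f$ be admissible and $0<\delta\le1$. Given the earlier generations, $\rho e^{-\delta}\le U_t\le\rho e^\delta$ fails with probability at most $2e^{-\mu\delta^2/3}$. Given also $y_t$, the selected points, in random order, are independent and uniform in $A_t$.*

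**Proof:** The fitness has a continuous distribution. So $U_t$ is the $(\mu+1)$st smallest of $N$ independent uniform numbers in $[0,1]$. Chernoff's inequality bounds the two tails by $\exp(-\mu(e^{\pm\delta}-1\mp\delta))\le e^{-\mu\delta^2/3}$. For the second claim, condition on $y_t$, on the index attaining it, and on the set of selected indices. The only remaining constraint on each selected point is $f<y_t$. □

**Lemma 2:** *Let $A$ be a convex body and $0<p\le 1$. Suppose that $|A\cap H|\ge p|A|$ for every closed half-space $H$ meeting a set $M$. Then the hull of $\mu$ independent uniform points of $A$ fails to contain $M$ with probability at most $(8/p)^ne^{-p\mu/2}$.*

**Proof:** A point of $M$ outside the hull lies beyond some facet. Hence $n$ of the points span the boundary of a half-space of measure at least $p$ which contains none of the other points. The probability of this is at most

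$$2\binom\mu n(1-p)^{\mu-n}\le 2e^n\frac{\mu^n}{n!}e^{-p\mu}.$$

Now use $(p\mu/2)^n/n!\le e^{p\mu/2}$ and $2(2e)^n\le8^n$. □

Selection contracts the level set by a factor $1-\Theta(1/n)$ when $\rho$ is fixed. We therefore have to hit all caps of relative width $\eta\approx1/n$. At a corner of a cube such a cap has relative volume at most $(C\eta)^n$. We will raise this to $(c\eta)^{n/2+1}$ by discarding a negligible part of the body. The tool is the reciprocity between caps and polar caps from polytope approximation [14, 1]. We include a proof of the form we need.

**Lemma 3:** *There is an absolute constant $0<c_0\le1$ with the following property. Let $0$ be interior to a convex body $D$, let $h_D(u)=1$ and $0<\eta\le1/2$. Put $Q=D\cap\{\langle u,\cdot\rangle\ge1-\eta\}$ and $D'=D\cap\{\langle u,\cdot\rangle\le1-\eta\}$. Then*

$$|Q|\cdot|D'^\circ\setminus D^\circ|\ge c_0^n\,\eta^{n+1}\omega_n^2. \tag{3}$$

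**Proof:** The product is invariant under linear maps, so we may assume that $u=e_n$ and $e_n\in D$. The section $S=\{z\in\mathbb R^{n-1}:(z,1-\eta)\in D\}$ has $0$ in its interior. The cap contains the cone over this section with apex $e_n$, so $|Q|\ge\eta|S|/n$.

Consider the points $(\xi,\tau)$ with

$$\tau>1,\qquad h_S(\xi)+\tau(1-\eta)\le1.$$

They form a cone with base $\eta S^\circ$ and height $\eta/(1-\eta)$, of volume at least $\eta^n|S^\circ|/n$. None of them is in $D^\circ$, since $e_n\in D$.

To see that they are in $D'^\circ$, take $(z,s)\in D'$. The segment from $e_n$ to $(z,s)$ shows that $\eta z/(1-s)\in S$. Hence

$$\langle\xi,z\rangle+\tau s\le h_S(\xi)\frac{1-s}{\eta}+\tau s.$$

The right side increases with $s$, because $h_S(\xi)<\eta$. At $s=1-\eta$ it is at most $1$.

The product in (3) is therefore at least $\eta^{n+1}|S||S^\circ|/n^2$. Apply (G2) to $S$ and use $\omega_n\le2\omega_{n-1}$. □

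**Lemma 4:** *Let $0$ be interior to a convex body $K$, and let $0<\eta\le1/2$. There is a convex body $D\subset K$, called a core of $K$, with $0\in D$ and $|D|\ge(1-\eta)|K|$, such that every closed half-space $H$ meeting $(1-\eta)D$ satisfies*

$$|D\cap H|\ge w|K|,\qquad w=\frac\eta4\left(\frac{c_0\eta}{4\alpha^2}\right)^{n/2}. \tag{4}$$

**Proof:** Put $K_0=\frac12(K\cap(-K))$ and $\gamma=\frac\eta4(2\alpha)^{-n}$. Then $|K_0|=(2\alpha)^{-n}|K|$ and $w=\gamma(c_0\eta)^{n/2}\le\gamma$.

Start with $D_0=K$. Whenever $D_{j-1}$ has a cap $Q$ as in Lemma 3 with $|Q|<w|K|$, cut it off to obtain $D_j$. We claim that

$$K_0\subset D_j\quad\text{and}\quad jw\le\gamma.$$

This is clear for $j=0$. Suppose it holds for all smaller indices. Then

$$|K\setminus D_j|\le jw|K|\le2\gamma|K|\le|K_0|/4.$$

If some $x\in K_0$ were outside $D_j$, a half-space with $x$ on its boundary would miss $D_j$. It would contain half of $x+K_0\subset K$, a contradiction. So $K_0\subset D_j$.

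Apply Lemma 3 to each of the $j$ cuts and (G1) to $K_0$. This gives

$$j\,\frac{c_0^n\eta^{n+1}\omega_n^2}{w|K|}\le|D_j^\circ|\le|K_0^\circ|\le\frac{(2\alpha)^n\omega_n^2}{|K|}.$$

Hence $jw\le w^2(2\alpha)^nc_0^{-n}\eta^{-n-1}=\gamma/4$, which proves the claim.

The process therefore stops, at a body $D$ with $|D|\ge(1-\gamma)|K|$ whose caps of relative width $\eta$ all have volume at least $w|K|$. Every closed half-space meeting $(1-\eta)D$ contains such a cap. □

For $0<\delta\le1$ and $\Lambda\ge1$, define $\eta$ and $\mu_0$ by

$$(1-\eta)^{n+1}=e^{-\delta},\qquad \mu_0=\left(\frac{48\,\alpha^2\Lambda^2n}{c_0\,\delta}\right)^{n/2+2}. \tag{5}$$

Then $\delta/(3n)\le\eta\le1/3$. Let $D$ be a core of $K$ for this $\eta$.

**Lemma 5:** *Let $f$ be admissible, and let $b>0$ be determined by the earlier generations and $y_t$. Given the earlier generations, both of the following hold with probability at least $1-3e^{-\mu/\mu_0}$.*

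*(S) $\rho e^{-\delta}\le U_t\le\rho e^\delta$.*

*(H) If $bD\subset A_t$ and $|A_t|\le\Lambda^n|bK|$, then $(1-\eta)bD\subset P_{t+1}$.*

**Proof:** We may assume $\mu\ge\mu_0$, since otherwise the bound is negative. As $\mu_0\ge3/\delta^2$, Lemma 1 shows that (S) fails with probability at most $2e^{-\mu/\mu_0}$.

For (H), put $X=12\alpha^2\Lambda^2n/(c_0\delta)\ge24$ and $p=X^{-n/2-1}$. Then $w\Lambda^{-n}\ge p$. By Lemmas 1 and 4, Lemma 2 applies to $A_t$ and $M=(1-\eta)bD$ with this $p$. Moreover,

$$\frac{4n}p\ln\frac8p\le4n\Big(\frac n2+2\Big)X^{n/2+2}\le(4X)^{n/2+2}=\mu_0.$$

So (H) fails with probability at most $e^{-p\mu/4}\le e^{-\mu/\mu_0}$. □

Our main theorem follows because the same core, rescaled, survives from each generation to the next.

**Theorem 1.** *Let $0$ be interior to a convex body $K$. Let $k>0$, $f(x)=\|x\|_K^k$ and $P_1=K$. Let $0<\delta\le\min(1,\ell/2)$, and take $\mu_0$ from (5) with $\Lambda=1$. Put $d_1=1$ and $d_{t+1}=y_t^{1/k}$. With probability at least $1-3Te^{-\mu/\mu_0}$, all generations $t\le T$ satisfy*

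$$0\in P_t\subset d_tK,\qquad |P_t|\ge e^{-\delta}|d_tK|, \tag{6}$$

$$\rho e^{-2\delta}\le(d_{t+1}/d_t)^n\le\rho e^{\delta}, \tag{7}$$

$$e^{-\delta k/n}\le\frac{E_t}{E^*(d_t)}\le1,\qquad\left|\sqrt{\frac{V_t}{V^*(d_t)}}-1\right|\le\delta\,\frac{n+k}n. \tag{8}$$

**Proof:** Assume (S) and (H), with $b=d_{t+1}$, for all $t\le T$. By Lemma 5 this event has the stated probability. We show by induction that

$$(1-\eta)d_tD\subset P_t\subset d_tK. \tag{9}$$

This holds for $t=1$. Suppose it holds for $t$. Then (6) follows from $|D|\ge(1-\eta)|K|$ and (5).

Let $x$ be uniform in $P_t$, and let $F$ be the distribution function of $Y=\|x\|_K/d_t$. For $0\le r\le1$ we have $rP_t\subset P_t\cap rd_tK\subset rd_tK$. Therefore

$$r^n\le F(r)\le e^\delta r^n. \tag{10}$$

Since $U_t=F(d_{t+1}/d_t)$, (S) and (10) give (7). Also $\rho e^\delta\le e^{-\delta}\le(1-\eta)^n$, so $d_{t+1}\le(1-\eta)d_t$. It follows that

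$$d_{t+1}D\subset A_t\subset d_{t+1}K.$$

Now (H) yields (9) for $t+1$.

For the moments, put $Z=Y^k=f(x)/d_t^k$ and $Z_0=F(Y)^{k/n}$. As $F(Y)$ is uniform in $[0,1]$, the variable $Z_0$ has mean $E^*(1)$, second moment $n/(n+2k)$ and variance $V^*(1)$. By (10),

$$e^{-\delta k/n}Z_0\le Z\le Z_0.$$

This proves the bound on the mean. The standard deviations of $Z$ and $Z_0$ differ by at most

$$\sqrt{\mathbb E(Z-Z_0)^2}\le\frac{\delta k}n\sqrt{\frac n{n+2k}}=\delta\,\frac{n+k}n\sqrt{V^*(1)}.\qquad\square$$

**Corollary:** *On the event of Theorem 1, for $t<T$,*

$$(\rho e^{-3\delta})^{k/n}\le E_{t+1}/E_t\le(\rho e^{2\delta})^{k/n}.$$

*If $\delta'=\delta(n+k)/n\le1$, the coefficient of variation $\sqrt{V_t}/E_t$ equals $(1+O(\delta'))\,k/\sqrt{n(n+2k)}$.*

The theorem covers $\sum|x_i|^k$ on its full unit ball for every $k\ge1$. If $\mu\ge2^n\mu_0$, it applies to all $T\le\exp(2^{n-1})$ with failure probability at most $3\exp(-2^{n-1})$. For fixed $\alpha$, $\rho$ and $\delta$ this requires only $N^{2/n}=O(n)$.

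Some bound on $T$ is unavoidable. One of the half-spaces $\{\pm x_1>0\}$ contains at least half of $A_t$, so each selection excludes the optimum with conditional probability at least $2^{-\mu}$.

## 3 Convergence and computational complexity

Convergence does not require the level sets to have one shape, or the search to start in one of them.

**Theorem 2.** *Let $0$ be interior to a convex body $K$, let $k>0$, $\Lambda\ge1$ and $K/\Lambda\subset P_1\subset K$. Let $f$ be admissible, with*

$$\|x\|_K^k\le f(x)\le\Lambda^k\|x\|_K^k\quad\text{on }P_1.$$

*Let $0<\delta\le1$, $2\delta<\ell$ and $0<\epsilon<1$, and put*

$$t_\epsilon=\left\lceil\frac nk\cdot\frac{\ln(\Lambda^k/\epsilon)}{\ell-2\delta}\right\rceil. \tag{11}$$

*With probability at least $1-3t_\epsilon e^{-\mu/\mu_0}$, every individual after generation $t_\epsilon$ has fitness at most $\epsilon$.*

**Proof:** The numbers $a_t=\min(1,y_t^{1/k})/\Lambda$ are nonincreasing. Define $b_1=1/\Lambda$ and $b_{t+1}=(1-\eta)\min(a_t,b_t)$. Assume (S) and (H), with $b=\min(a_t,b_t)$, for all $t\le t_\epsilon$. We show by induction that

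$$b_tD\subset P_t,\qquad|P_t|\le e^\delta\Lambda^n|b_tK|. \tag{12}$$

This holds for $t=1$. Suppose it holds for $t$. On $bD$ we have $f\le(\Lambda a_t)^k\le y_t$, so $bD\subset A_t$.

If $b=a_t$, then $A_t\subset\Lambda bK$. If $b=b_t$, then (S) and (12) give $|A_t|\le\rho e^{2\delta}\Lambda^n|bK|$. In both cases $|A_t|\le\Lambda^n|bK|$. Now (H) and $P_{t+1}\subset A_t$ give (12) for $t+1$.

The recursion implies $b_{t+1}\ge(1-\eta)^ta_t$. Hence

$$(1-\eta)^{nt+1}a_t^n|K|\le|P_{t+1}|\le(\rho e^\delta)^t|K|,$$

and so $a_t^n\le(\rho e^{2\delta})^t$. For $t=t_\epsilon$ this yields $y_t\le\epsilon$. □

For $\Lambda=1$ and $\delta\to0$, (11) becomes the infinite population complexity $\frac nk\frac{\ln\epsilon}{\ln\rho}$ of [13], up to rounding. After translation and scaling, the theorem applies to every strongly convex function with Lipschitz gradient whose unconstrained minimum is interior to $P_1$.

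## 4 The minimal population size

We now show that sampling alone shrinks the hull, whatever its shape and whichever points are selected. The proof uses the nearest point map, as in Dudley's approximation argument [6]. The projection inequality in it is a special case of one in [5].

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for every convex body $P_1$ and every rule which selects at least $n+1$ of the $N$ points,*

$$\mathbb E\,|P_t|^{1/n}\le C\,\big(1-c_1N^{-2/n}\big)^{t-1}|P_1|^{1/n}\qquad\text{for all }t. \tag{13}$$

**Proof:** Put $\phi(P)=(\omega_n^2/|(P-P)^\circ|)^{1/n}$. By (G1)–(G3),

$$|P|^{1/n}\le\phi(P)\le C|P|^{1/n}.$$

So it suffices to show that one generation contracts $\phi$ in expectation. Fix $P=P_t$, and write $L=P-P$ and $L'=P_{t+1}-P_{t+1}$. For $0<\eta<1$ let

$$W=\{(y,\xi)\in P\times L^\circ:\ \langle y,\xi\rangle\ge h_P(\xi)-\eta\}.$$

We claim that, for an absolute constant $C_1\ge1$,

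$$|W|\le(C_1\eta)^{n/2}|P||L^\circ|. \tag{14}$$

Both sides are invariant under linear maps of $P$. Since $P$ lies in a translate of $L$, (G4) allows us to assume $|P+L^\circ|\le C^n\omega_n$.

Take $(y,\xi)\in W$, and let $q$ be the point of $P$ nearest to $z=y+\xi$. Then $\langle z-q,y-q\rangle\le0$, and hence

$$\|y-q\|^2\le\langle\xi,q-y\rangle\le\eta.$$

Thus, for each $z\in P+L^\circ$, the point $y$ is confined to a ball of radius $\sqrt\eta$. The map $(y,\xi)\mapsto(y,z)$ preserves volume, so $|W|\le C^n\omega_n^2\eta^{n/2}$. Now (G2) and (G3) give (14).

Choose $\eta=N^{-2/n}/(2C_1)$. Call $\xi\in L^\circ$ *missed* if no point $y$ of generation $t$ has $(y,\xi)\in W$. Let $\beta$ be the missed fraction of the volume of $L^\circ$. By (14),

$$\mathbb E\beta\ge1-N(C_1\eta)^{n/2}\ge1/2.$$

We always have $h_{L'}\le h_L$. For a missed $\xi$ we have $h_{L'}(\xi)\le h_L(\xi)-\eta\le(1-\eta)h_L(\xi)$. Polar coordinates and Jensen's inequality give

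$$\frac{|L'^\circ|}{|L^\circ|}=\frac1{|L^\circ|}\int_{L^\circ}\left(\frac{h_L(\xi)}{h_{L'}(\xi)}\right)^nd\xi\ge(1-\eta)^{-n\beta}.$$

Therefore $\phi(P_{t+1})/\phi(P_t)\le(1-\eta)^\beta\le1-\eta\beta$, whose conditional expectation is at most $1-\eta/2$. □

**Corollary:** *In the setting of Theorem 1, let $N\le(c_1n/(3\ell))^{n/2}$. Then the probability that (6) and (7) hold for all $t\le T$ is at most $C\rho^{(T-1)/n}$.*

**Proof:** These relations imply $|P_T|\ge e^{-1}\rho^{2(T-1)}|K|$. By (13), $\mathbb E|P_T|^{1/n}\le C\rho^{3(T-1)/n}|K|^{1/n}$. Apply Markov's inequality. □

For every norm and fixed $\rho$, the order $N^{2/n}\asymp n$ thus separates two regimes. Below it, the infinite population description (6)–(7) breaks down after $O(n)$ generations. Above it, the description lasts for doubly exponentially many.

A hull which shrinks too fast might still contain the optimum. The next theorem shows that it can also lose it. The pointwise inequality behind (16) is Elekes' observation [8].

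**Theorem 4.** *For every $0<\rho_0<1$ there is $0<\theta<1/2$ with the following property. Let $P_1=B$, let $f$ be admissible, $\rho\ge\rho_0$ and $N\le n^{n/2}$. Then $P_{n+2}\subset(1-2\theta)B$ with probability tending to one as $n\to\infty$, uniformly in $f$, $\mu$ and $N$.*

**Proof:** Put $m=N^{2/n}\le n$ and $m_0=128/c_0$.

*Case 1: $m\le m_0$.* Let $r=1/(2m_0)$. Except with probability $N^2r^n\le2^{-n}$, the initial points have mutual distances at least $r$.

Triangulate $P_2$ using its own vertices. A uniform point of $P_2$ has the form $x=\sum_{i=0}^ns_ix_i$, where the $x_i$ span one of the simplices and $(s_i)$ is uniform in the standard simplex. Each event $s_i>1-r$ has probability $r^n$. So, except with probability $N(n+1)r^n\le(n+1)2^{-n}$, every point of generation 2 has $\max s_i\le1-r$. Such a point satisfies

$$\|x\|^2=\sum_is_i\|x_i\|^2-\sum_{i<j}s_is_j\|x_i-x_j\|^2\le1-\frac{r^2}2\Big(1-\sum_is_i^2\Big)\le1-\frac{r^3}2.$$

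Thus $P_3\subset\sqrt{1-r^3/2}\,B$.

*Case 2: $m>m_0$.* Put $T=\lfloor m\rfloor$. We first bound $|P_{T+1}|$ from below. Every convex body $A$ satisfies the classical identity

$$\int_A|A\cap(2z-A)|\,dz=2^{-n}|A|^2.$$

Hence $A_t$ has asymmetry at most $2$ about some interior point. Apply Lemma 4 about that point with $\eta=m_0/(2m)$. Lemma 2 then applies with $p=\eta2^{n-2}/N$, for which $p\mu\ge\rho_02^n/n$ and $\ln(8/p)=O(n\ln n)$. Together with Lemma 1 for $\delta=1$, this shows that

$$|P_{t+1}|\ge(1-\eta)^{n+1}(\rho_0/e)|P_t|$$

fails with probability $o(1/n)$. Put $v=\rho_0e^{-1-2m_0}$ and let $\Gamma_t$ be the event $|P_t|\ge v^n\omega_n$. Since $1-\eta\ge e^{-2\eta}$ and $T\le m\le n$,

$$\mathbb P(\Gamma_{T+1})\to1. \tag{15}$$

Next, if $x$ lies in the hull of points $x_i$, then $\langle x_i,x\rangle\ge\|x\|^2$ for some $i$. Equivalently, $\|x\|^2\le\|x_i\|^2-\|x-x_i\|^2$. Let $\Sigma_t=\sum e^{\lambda\|x_i\|^2}$, summed over generation $t$, where $\lambda=e^2mn/v^2$. A Gaussian integral gives

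$$\int_{P_{t+1}}e^{\lambda\|x\|^2}dx\le(\pi/\lambda)^{n/2}\,\Sigma_t. \tag{16}$$

The event $\Gamma_{t+1}\subset\Gamma_t$ is determined before generation $t+1$ is drawn. Using $\omega_n\ge(\pi/n)^{n/2}$, we obtain

$$\mathbb E[\Sigma_{t+1};\Gamma_{t+1}]\le\frac{N(\pi/\lambda)^{n/2}}{v^n\omega_n}\,\mathbb E[\Sigma_t;\Gamma_t]\le e^{-n}\,\mathbb E[\Sigma_t;\Gamma_t].$$

Therefore $\mathbb E[\Sigma_{T+1};\Gamma_{T+1}]\le Ne^{\lambda-nT}$.

Put $\beta=v^2/(4e^2)$. By Markov's inequality, the probability that $\Gamma_{T+1}$ holds and generation $T+1$ contains a point with $\|x\|^2\ge1-\beta$ is at most

$$Ne^{\lambda\beta-nT}\le\exp\!\Big(n\big(\tfrac12\ln m-\tfrac34m+1\big)\Big)\le e^{-n}.$$

With (15), this gives $P_{T+2}\subset\sqrt{1-\beta}\,B$ with probability tending to one.

The hulls are nested, so $\theta=\frac14\min(r^3/2,\beta)$ serves in both cases. □

**Example:** Fix $\rho$ and take $f(x)=\|x-x^*\|^2$ on $B$, with $\|x^*\|=1-\theta$. If $N\le n^{n/2}$, then with probability tending to one all fitness values from generation $n+2$ on are at least $\theta^2$. On the other hand, Theorem 2 applies to $f/4$ about the origin $x^*$, with $K=2B$ and $\Lambda=2/\theta$. So $N\ge(C_\rho n)^{n/2}$ individuals reach any fixed accuracy with probability tending to one, where $C_\rho$ depends only on $\rho$.

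## 5 The optimum in a corner

On $S_{n,k}$ the optimum is a boundary point, and almost surely it is lost in the first selection. Here the lifetime of (2) is only logarithmic in $N$. Write $E_t^*$ and $V_t^*$ for the values (2) at $d=\rho^{(t-1)/n}$.

**Theorem 5.** *Let $P_1=S_{n,k}$ and $f=f_{n,k}$ with $k\ge1$. Fix $n$, $k$ and $\rho$, let $N\to\infty$, and put $t_N=\ln N/\ell$.*

*(i) For $0<\kappa<1$, the ratios $E_t/E_t^*$ and $V_t/V_t^*$ tend to $1$ in probability, uniformly in $t\le\kappa t_N$.*

*(ii) For $\kappa>1$, the ratio $E_t/E_t^*$ tends to infinity in probability, uniformly in $t\ge\kappa t_N$.*

**Proof:** Write $K=S_{n,k}$, so that $f=\|\cdot\|_K^k$, and define $d_t$ as in Theorem 1.

(i) Put $T=\lceil\kappa t_N\rceil$, $\eta=T^{-3}$ and $d_*=\rho^{T/n}/2$. Let $z+rB$ be a largest ball in $d_*K$. By Lemma 1 we may assume $|\ln(U_t/\rho)|\le T^{-2}$ for all $t\le T$. We show inductively that, outside an event of probability $o(1)$,

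$$z+(1-\eta)^{t-1}(d_tK-z)\subset P_t\subset d_tK. \tag{17}$$

Suppose (17) holds up to $t$. Then $|P_t|\ge(1-nT^{-2})|d_tK|$, and therefore

$$(d_{t+1}/d_t)^n=U_t+O(T^{-2})=\rho\,(1+O(T^{-2})).$$

The same holds for the earlier steps. So $d_{t+1}^n=\rho^t(1+O(1/T))$, and $d_{t+1}\ge d_*$ for large $N$.

The set $M_t=z+(1-\eta)^{t-1}(d_{t+1}K-z)$ thus lies in $A_t$ and contains $z+\frac r2B$. Every point of $z+(1-\eta)(M_t-z)$ is the center of a ball of radius $\eta r/2$ inside $M_t$. Lemma 2 applies with

$$p=\frac{\omega_n(\eta r/2)^n}{2|K|}=N^{-\kappa-o(1)}.$$

It gives (17) for $t+1$, except with probability $\exp(-N^{1-\kappa-o(1)})$. These probabilities sum to $o(1)$.

Uniformly in $t\le T$, the hull now fills a fraction $1-o(1)$ of $d_tK$, and $d_t=(1+o(1))\rho^{(t-1)/n}$. On $d_tK$ the function $f/d_t^k$ takes values in $[0,1]$ and has mean $E^*(1)$ and variance $V^*(1)$. This proves (i).

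(ii) By Hölder's inequality, $f(x)\le\epsilon$ implies $\sum x_i\le s$, where $s=n^{1-1/k}\epsilon^{1/k}$. If all initial points have $\sum x_i>s$, then so does every point of every later hull. Since $K\supset[0,n^{-1/k}]^n$, the opposite event has probability at most

$$N\,\frac{s^n}{n!}\,n^{n/k}\le Ne^n\epsilon^{n/k}.$$

Choose $\epsilon=N^{-(1+\kappa)k/(2n)}$. With probability tending to one, $E_t\ge\epsilon$ for all $t\ge2$. For $t\ge\kappa t_N$, however, $E_t^*=O(N^{-\kappa k/n})=o(\epsilon)$. □

## 6 Conclusion and outlook

The infinite population formulas for UDBGA remain accurate for a finite population on powers of any norm, when the search starts in the unit ball. For fixed exponent, selection ratio and accuracy, the critical population size satisfies $N^{2/n}\asymp n$, whatever the norm. The reason is a balance of two rates. Selection contracts the level set by a relative amount of order $1/n$, while sampling erodes the hull by a relative amount of order $N^{-2/n}$.

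Two questions remain. What is the exact constant in $N^{2/n}\asymp n$ for the shifted sphere function? And can a controlled enlargement of the hull, in the spirit of extended line recombination, preserve (2) with a population polynomial in $n$?
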